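# The χ² principle for convex regularization: when the minimum of the cost functional is χ², and the size of the error when it is not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mead and Renaut showed that, for normal errors, the minimum of the generalized Tikhonov functional follows a $\chi^2$ distribution with $\nu=m-n+p$ degrees of freedom. We extend the analysis to fidelity and regularization terms which are sums of even convex potentials of polynomial growth, assuming independent errors with the densities that these potentials define. If the derivatives of the potentials are all concave on $(0,\infty)$, as for the Huber function and for $\ell_q$ with $1\le q\le2$, the expected minimum is at least $\nu$. If they are all convex there and vanish at zero, it is at most $\nu$. In both classes the $\chi^2_\nu$ law holds if and only if the mean is $\nu$, and if and only if every potential which affects the minimum is quadratic. For power potentials of one class with exponents above one, the Wasserstein distance to $\chi^2_\nu$ is comparable to the error in the mean. For normal data errors and $\ell_q$ regularization, $q>1$, $q\ne2$, both are comparable to the value of an explicit convex program, uniformly in the matrices. For normal data errors and any seminorm, including total variation, with the corresponding prior, the minimum dominates $\chi^2_\nu$ to second order.

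*Tikhonov regularization, $\chi^2$ principle, $\ell_q$ regularization, total variation*

AMS classification scheme numbers: 65F22, 62F15, 62E17, 60E15

## 1. Introduction

Consider an ill-conditioned system $A\mathbf x\approx\mathbf b$, $A\in\mathbb R^{m\times n}$, together with a reference vector $\mathbf x_0$, a regularization matrix $D\in\mathbb R^{p\times n}$ of full row rank, and symmetric positive definite weights $W_{\mathbf b}$, $W_{\mathbf x}$. Throughout we assume

$$\mathcal N(A)\cap\mathcal N(D)=\{0\},\qquad \nu=m-n+p\ge1,\tag{1}$$

where $\mathcal N$ denotes the null space. We do not assume $m\ge n$ unless this is stated. With $N=m+p$, the cost functional is

$$J(\mathbf x)=2\sum_{i=1}^NV_i(r_i(\mathbf x)),\qquad \mathbf r(\mathbf x)=\begin{bmatrix}W_{\mathbf b}^{1/2}(\mathbf b-A\mathbf x)\\ W_{\mathbf x}^{1/2}D(\mathbf x_0-\mathbf x)\end{bmatrix},\tag{2}$$

for even convex potentials $V_i$. The choice $V_i(t)=t^2/2$ is generalized Tikhonov regularization. Other choices give robust fidelity terms and penalties which preserve edges or promote sparsity. The statistical hypothesis is that the functional matches the errors:

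**(H)** *The components of $\xi=\mathbf r(\mathbf x_{\rm true})$ are independent, and $\xi_i$ has density proportional to $e^{-V_i}$.*

We write

$$\hat J=\min_{\mathbf x}J(\mathbf x),\qquad \Delta=\mathbb E\hat J-\nu .$$

For quadratic potentials, Theorem 3.1 of Mead and Renaut [14] states that $\hat J\sim\chi^2_\nu$. The regularization parameter can then be estimated by solving $\hat J=\nu$. Our purpose is to determine how much of this theorem survives for other potentials. The main tool is an inequality which shows that, in two broad classes, every component of the residual moves $\Delta$ in the same direction. Because there is no cancellation, $\Delta$ carries information on the whole distribution of $\hat J$.

Section 2 reviews earlier work and collects the tools. The main result is Theorem 3.1. It contains the theorem of [14], proves its converse within each class, and gives the sign of $\Delta$. For power potentials with exponents above one it also gives the order of the distance from $\chi^2_\nu$. Section 3.1 expresses this order in terms of the matrices when the data errors are normal, and gives a condition under which $\chi^2_{\nu+\Delta}$ is a valid replacement. Section 4 treats total variation and other seminorms, again for normal data errors. Examples follow in Section 5 and conclusions in Section 6. Calculations for the gamma distribution are in the Appendix.

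## 2. Theoretical Background

The $\chi^2$ distribution of the least squares residual is classical [16]. Its regularized form appears for $D=I$ in [2, 11], and for general $D$ and $m\ge n\ge p$ in [14]. Later extensions allow an incorrect prior mean, which produces a noncentral distribution [17], underdetermined systems [21], and regularization matrices with more rows than columns [19]. All of these theorems concern quadratic functionals. In [19] the test is used for $\ell_1$ regularization by applying it to the quadratic inner problems of an iteration. Approximate tests for nonlinear forward models are studied in [13].

The closest work on a nonquadratic functional is that of Mead [12], who gives a $\chi^2$ test for total variation in which the degrees of freedom equal the number of data. We return to this in Section 4. Precise asymptotic analyses of convex regularized estimators exist for large random Gaussian matrices, e.g. [20]. Here the matrices are fixed and arbitrary.

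We use $|\cdot|$ for the Euclidean norm, and $X\asymp Y$ when each quantity is at most a constant multiple of the other. The Wasserstein and Kolmogorov distances are

$$d_W(X,Y)=\int|\mathbb P(X>t)-\mathbb P(Y>t)|\,dt,\qquad d_K(X,Y)=\sup_t|\mathbb P(X>t)-\mathbb P(Y>t)|.$$

### *2.1. Comparison with the $\chi^2$ distribution*

Put $\phi=\hat J/2$ and $\alpha=\nu/2$. In all cases below $\phi$ has finite mean and is a convex function of the errors whose gradient is nonzero almost everywhere. By the coarea formula its distribution is absolutely continuous. For bounded Lipschitz $g$ on $[0,\infty)$ we may therefore define

$$S(g)=\mathbb E\,[(2\phi-\nu)g(\phi)-2\phi g'(\phi)].\tag{3}$$

Note that $S(1)=\Delta$. This is the functional of Stein's method for the gamma distribution, and bounds of the following kind are standard in that method [5, 8]. A proof is given in the Appendix.

**Lemma 2.1** *For each $\tau>0$ there is a positive bounded Lipschitz function $g_\tau$ such that*

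$$\mathbb P(\hat J>2\tau)-\mathbb P(\chi^2_\nu>2\tau)=\tfrac12S(g_\tau),\tag{4}$$

*and which has the following properties.*

*(a) $0\le g_\tau'\le g_\tau$ on $(0,\tau)$, and $g_\tau'\le0$ on $(\tau,\infty)$.*

*(b) For $s>0$, $\int_0^\infty g_\tau(s)\,d\tau=1$, $\int_0^\infty g_\tau'(s)\,d\tau=0$ and $\int_0^\infty|g_\tau'(s)|\,d\tau\le2$.*

*(c) $g_\tau\le5/\sqrt\nu$ and $s|g_\tau'(s)|\le2$.*

*(d) $|g_\tau'|/g_\tau\le|\tau-\alpha-1|/\tau+\tau^{-1/2}$.*

### *2.2. Standard form for normal data errors*

Suppose that the fidelity term is $\|A\mathbf x-\mathbf b\|^2_{W_{\mathbf b}}$ and the regularization term is $2R(z)$, where $z=W_{\mathbf x}^{1/2}D(\mathbf x-\mathbf x_0)$ and $R$ is either $\|z\|_q^q/q$ or a norm. The data errors are $N(0,W_{\mathbf b}^{-1})$. The vector $\zeta=W_{\mathbf x}^{1/2}D(\mathbf x_{\rm true}-\mathbf x_0)$ is independent of them and has density proportional to $e^{-R}$.

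We apply the usual transformation to standard form [6]. By (1) the orthogonal complement of $W_{\mathbf b}^{1/2}A\,\mathcal N(D)$ has dimension $\nu$. Let the columns of $Q$ be an orthonormal basis for it, and set

$$G=Q^TW_{\mathbf b}^{1/2}A\,(W_{\mathbf x}^{1/2}D)^\dagger\in\mathbb R^{\nu\times p},\qquad \beta=Q^TW_{\mathbf b}^{1/2}(\mathbf b-A\mathbf x_0).$$

The nonzero singular values $\gamma_i$ of $G$ are the finite nonzero generalized singular values of the weighted pair. Minimizing first over the component of $\mathbf x-\mathbf x_0$ in $\mathcal N(D)$ gives

$$\hat J=\min_z\{|\beta-Gz|^2+2R(z)\},\qquad \beta=G\zeta+\epsilon,\quad \epsilon\sim N(0,I_\nu).\tag{5}$$

Let $\hat z$ be the minimizer of least norm, and put

$$y=\beta-G\hat z=\nabla_\beta\phi,\qquad u=G(\zeta-\hat z)=y-\epsilon .$$

Then $G^Ty\in\partial R(\hat z)$. The gradient of the posterior density integrates to zero, so

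$$\mathbb E[\nabla R(\zeta)-G^T\epsilon\mid\beta]=0.\tag{6}$$

This is the average optimality condition of Burger and Lucka [4].

## 3. Extension to Convex Potentials

A *potential* is an even convex function $V$ of at most polynomial growth, continuously differentiable on $(0,\infty)$, with $V(0)=0<V(t)$ for $t\ne0$. We call it

- *subquadratic* if $V'$ is concave on $(0,\infty)$;
- *superquadratic* if $V'$ is convex on $(0,\infty)$ and $V'(0+)=0$.

The first class contains $|t|^q/q$ for $1\le q\le2$, the Huber function, $\sqrt{t^2+1}-1$ and $c|t|+t^2/2$, $c>0$. The second contains $|t|^q/q$ for $q\ge2$. Convexity of $V'$ is also the condition used for the GHS inequality of statistical mechanics in [7]. The *quadratic* potentials $ct^2$ belong to both classes.

Let $L\subset\mathbb R^N$ be the range of the stacked matrix $[W_{\mathbf b}^{1/2}A;\,W_{\mathbf x}^{1/2}D]$. It has codimension $\nu$. With $\mathcal V(a)=\sum_iV_i(a_i)$ we have

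$$\phi=\phi(\xi)=\min_{a\in\xi+L}\mathcal V(a).\tag{7}$$

The function $\phi$ is even and convex, is constant on cosets of $L$, and vanishes only on $L$. Let $a=a(\xi)$ be the minimizer of least norm, and let $\eta=\nabla\phi(\xi)$, which exists almost everywhere. Then

$$\xi-a\in L,\qquad \eta\perp L,\qquad \eta_i\in\partial V_i(a_i).\tag{8}$$

The last relation follows from $\mathcal V(v)\ge\phi(v)\ge\mathcal V(a)+\langle\eta,v-a\rangle$. Both $a$ and $\eta$ grow at most polynomially in $\xi$, while $\xi$ has exponential tails. This justifies the integrations by parts below.

Both $\eta_i$ and $a_i$ are nondecreasing in $\xi_i$ when the other components are fixed. For $\eta_i$ this is convexity of $\phi$. For $a_i$, add $\delta t^2$ to each potential. Every subgradient of the perturbed $\phi$ satisfies (8), and strict convexity transfers its monotonicity to the perturbed minimizer. That minimizer is continuous in $\xi$ and converges to $a$ as $\delta\downarrow0$. Hence $a$ is measurable and has the stated monotonicity.

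We call the index $i$ *free* if the coordinate vector $e_i$ lies in $L$. The residual $r_i$ can then be set to zero without changing any other residual. In this case $a_i=\eta_i=0$, and $V_i$ has no effect on $\hat J$.

For a point $w=(a,\eta)$ on the graph of $\partial V$ and $s\ne0$, define

$$K(w)=2V(a)-a\eta,\qquad \Psi(s;w)=s\eta-aV'(s)+K(w).\tag{9}$$

Let $K_i$ and $\Psi_i$ denote these quantities for $V=V_i$, $s=\xi_i$ and $w=(a_i,\eta_i)$. Both vanish if $V_i$ is quadratic or $i$ is free.

**Lemma 3.1** *Under (H), for every bounded Lipschitz $g$,*

$$S(g)=\sum_{i=1}^N\mathbb E\,[g(\phi)\Psi_i-g'(\phi)K_i].\tag{10}$$

*In particular $\Delta=\sum_i\mathbb E\Psi_i$.*

**Proof.** We omit the argument $\phi$ of $g$ and $g'$. Let $P$ be the orthogonal projector onto $L^\perp$. Integration by parts gives

$$\mathbb E[g\langle P\xi,\nabla\mathcal V(\xi)\rangle]=\mathbb E[\nu g+g'\langle P\xi,\eta\rangle].$$

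The vector field $g(\phi)(a-P\xi)$ takes values in $L$ and is constant on each coset of $L$. Integrating over cosets therefore gives $\mathbb E[g\langle a-P\xi,\nabla\mathcal V(\xi)\rangle]=0$. By (8), $\langle P\xi,\eta\rangle=\langle\xi,\eta\rangle=\langle a,\eta\rangle$. Thus

$$\mathbb E[g\langle a,\nabla\mathcal V(\xi)\rangle]=\mathbb E[\nu g+g'\langle a,\eta\rangle].$$

Finally $\sum_iK_i=2\phi-\langle a,\eta\rangle$ and $\sum_i\Psi_i=2\phi-\langle a,\nabla\mathcal V(\xi)\rangle$. Substitution yields (10). ■

The variable $\Psi_i$ can take either sign. A definite sign appears when the values at $\xi_i=s$ and $\xi_i=-s$ are added.

**Lemma 3.2** *Let $s>0$, and let $w_\pm=(a_\pm,\eta_\pm)$ lie on the graph of $\partial V$, with $w_-\le w_+$ componentwise. Put $\Sigma=\Psi(s;w_+)+\Psi(-s;w_-)$.*

*(a) $\Sigma\ge0$ if $V$ is subquadratic, and $\Sigma\le0$ if $V$ is superquadratic.*

*(b) In either class, $\Sigma\ne0$ if $\eta_-<0<\eta_+$ and $V$ is not of the form $ct^2$ on $[0,s]$.*

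*(c) If $V=|t|^q/q$ with $q>1$, $q\ne2$, then*

$$s(\eta_+-\eta_-)+(a_+-a_-)V'(s)+|a_+|^q+|a_-|^q\le C_q|\Sigma|.\tag{11}$$

**Proof.** In both classes $V'$ is locally absolutely continuous on $(0,\infty)$. Let $\ell_t(s)=V'(t)+(s-t)V''(t)$ be its tangent line at $t$, defined for almost every $t>0$. Along the part $w=(t,V'(t))$ of the graph,

$$\frac{d}{dt}\Psi(s;w)=\ell_t(s)-V'(s),\qquad \frac{d}{dt}K(w)=\ell_t(0).\tag{12}$$

Both derivatives are nonnegative in the subquadratic case and nonpositive in the superquadratic case. In the subquadratic case the graph may also contain the segment $a=0$, $0\le\eta\le V'(0+)$, on which $\Psi=s\eta$ and $K=0$. Thus, on the half $w\ge0$ of the graph, $\Psi(s;\cdot)$ and $K$ start from zero. They are nondecreasing in the first class and nonincreasing in the second.

Since $\Psi(-s;w)=\Psi(s;-w)=2K(w)-\Psi(s;w)$, we have

$$\Sigma=\Psi(s;w_+)+\Psi(s;-w_-)=\Psi(s;w_+)-\Psi(s;w_-)+2K(w_-).\tag{13}$$

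The first expression proves (a) when $w_-\le0\le w_+$, and the second when $0\le w_-\le w_+$. The case $w_+\le0$ follows on replacing $(w_-,w_+)$ by $(-w_+,-w_-)$. This replacement changes neither $\Sigma$ nor the left side of (11).

For (b) it suffices to show that $\Psi(s;w)\ne0$ when $\eta>0$. If $V'(0+)>0$, then $\Psi(s;w)\ge s\min\{\eta,V'(0+)\}>0$. Otherwise $a>0$, and $\Psi(s;w)=0$ would force $\ell_t(s)=V'(s)$ for almost every $t\in(0,a)$. A concave or convex function which meets its tangent at a second point is affine between the two points. Hence $V'$ would be affine on $(0,s]$ with $V'(0+)=0$, contrary to the hypothesis.

For (c), homogeneity allows us to take $s=1$. It suffices to treat $0\le a_-\le a_+$, because the case $a_-\le0\le a_+$ is the sum of the inequalities for the pairs $(0,w_+)$ and $(0,-w_-)$. Put

$$h(t)=|(q-1)t^{q-2}+(2-q)t^{q-1}-1|,\qquad v(t)=(q-1)t^{q-2}+qt^{q-1}+1.$$

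The left side of (11) is $\int_{a_-}^{a_+}v+2a_-^q$, while by (12) and (13)

$$|\Sigma|=\int_{a_-}^{a_+}h+2\,|2/q-1|\,a_-^q .$$

The function $h$ vanishes only at $t=1$, since $V'$ is strictly concave or strictly convex. Moreover $h/v$ has positive limits at $0$ and $\infty$. Hence $v\le C_qh$ outside $[1/2,2]$. If $[a_-,a_+]$ meets $[1/2,2]$, then either $a_-\ge1/4$ or $[a_-,a_+]\supset[1/4,1/2]$. In both cases $|\Sigma|$ exceeds a positive constant depending only on $q$, and so $\int_{1/2}^2v\le C_q|\Sigma|$. This proves (11). ■

**Theorem 3.1** *Assume (1) and (H), and suppose that the potentials are all subquadratic or all superquadratic.*

*(i) $\mathbb E\hat J\ge m-n+p$ in the subquadratic case, and $\mathbb E\hat J\le m-n+p$ in the superquadratic case.*

*(ii) The following are equivalent: $\hat J\sim\chi^2_{m-n+p}$; $\mathbb E\hat J=m-n+p$; $V_i$ is quadratic for every index $i$ which is not free.*

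*(iii) Suppose that $V_i=|t|^{q_i}/q_i$, where the $q_i$ belong to a finite subset of $(1,2]$ or of $[2,\infty)$. Then, with $C$ depending only on that set,*

$$|\Delta|\le d_W(\hat J,\chi^2_\nu)\le C|\Delta|,\tag{14}$$

$$|\mathbb P(\hat J>t)-\mathbb P(\chi^2_\nu>t)|\le C|\Delta|/\sqrt\nu\qquad(t\ge\sqrt\nu).\tag{15}$$

**Proof.** (i) Fix $i$ and write $\xi=\xi'+\xi_ie_i$. Given $\xi'$ and $|\xi_i|=s$, the two signs of $\xi_i$ are equally likely. The corresponding values $w_\pm$ of $(a_i,\eta_i)$ satisfy $w_-\le w_+$. Hence $\mathbb E\Psi_i=\frac12\mathbb E\Sigma$. By Lemma 3.2(a) all terms in $\Delta=\sum_i\mathbb E\Psi_i$ have the asserted sign.

(ii) If every index is free or has a quadratic potential, then $S(g)=0$ by (10), and $\hat J\sim\chi^2_\nu$ by (4). This in turn implies $\Delta=0$.

Now suppose that some $i$ is not free and $V_i$ is not quadratic. Choose $s_0$ such that $V_i$ is not of the form $ct^2$ on $[0,s_0]$. Since $e_i\notin L$, we have $\phi(\pm s_0e_i)>0=\phi(0)$. By continuity $\phi(\xi'\pm s_0e_i)>\phi(\xi')$ for all $\xi'$ near zero. For these $\xi'$ and $s\ge s_0$, convexity gives $\eta_-<0<\eta_+$. This event has positive probability, so $\mathbb E\Psi_i\ne0$ by Lemma 3.2(b). The other terms cannot cancel this one, and so $\Delta\ne0$.

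(iii) For an index with $q_i\ne2$ put

$$Z_i=\mathbb E\,\xi_i\eta_i,\qquad U_i=\mathbb E\,a_iV_i'(\xi_i),\qquad \rho_i=\mathbb E|a_i|^{q_i}=\mathbb E\,a_i\eta_i .$$

Take expectations in (11) and use the common sign of the $\mathbb E\Psi_i$. This gives

$$\sum_{q_i\ne2}(Z_i+U_i+\rho_i)\le C|\Delta|.\tag{16}$$

We now bound the terms of (10) by these three quantities.

First we use the argument of Anderson's inequality [1]. Marginals of log-concave functions are log-concave [15], so $s\mapsto\mathbb P(\phi(\xi'+se_i)\le t)$ is log-concave. It is also even, and hence nonincreasing on $[0,\infty)$. Let $g\ge0$ be bounded and Lipschitz, with primitive $H$. Then $s\mapsto\mathbb EH(\phi(\xi'+se_i))$ is even and nondecreasing on $[0,\infty)$. Its derivative is $\mathbb E[g(\phi)\eta_i\mid\xi_i=s]$ for almost every $s$. Consequently $\mathbb E[g(\phi)\xi_i\eta_i]\ge0$. For $g$ of either sign, we apply this to $\|g\|_\infty\pm g$ and obtain

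$$|\mathbb E[g(\phi)\xi_i\eta_i]|\le\|g\|_\infty Z_i .$$

Next let $\mu_i$ be the density of $\xi_i$. Integration by parts in $s=\xi_i$, with $\xi'$ fixed, gives

$$\mathbb E[g(\phi)a_iV_i'(\xi_i)]=\mathbb E[g'(\phi)a_i\eta_i]+\mathbb E\int g(\phi(\xi'+se_i))\,\mu_i(s)\,da_i(s).$$

The Stieltjes measure $da_i$ is nonnegative, and the choice $g=1$ shows that $\mathbb E\int\mu_i\,da_i=U_i$. The left side is therefore at most $\|g'\|_\infty\rho_i+\|g\|_\infty U_i$ in absolute value. In particular $Z_i,U_i\ge0$.

Finally $|K_i|=|2/q_i-1|\,|a_i|^{q_i}\le|a_i|^{q_i}$. Combining these estimates with (10) and (16),

$$|S(g)|\le C(\|g\|_\infty+\|g'\|_\infty)\,|\Delta|.\tag{17}$$

Let $\theta(\tau)$ be the sign of $S(g_\tau)$, and let $g=\int_0^\infty\theta(\tau)g_\tau\,d\tau$. By Lemma 2.1(b), $\|g\|_\infty\le1$ and $\|g'\|_\infty\le2$. By (4) and Fubini's theorem, $d_W(\hat J,\chi^2_\nu)=S(g)$. This proves the upper bound in (14). The lower bound holds because $\Delta$ is the integral of the difference of the two tail probabilities. For $\tau\ge\sqrt\nu/2$, parts (a) and (c) of Lemma 2.1 bound both $g_\tau$ and $|g_\tau'|$ by $5/\sqrt\nu$. Hence (15) follows from (4) and (17). ■

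Taking all $V_i(t)=t^2/2$ in (ii) recovers the theorem of [14], and the central case of [21], for every $\nu\ge1$.

The two classes cannot be mixed in (ii). Take $m=3$, $A=0$, $D=I$ and fidelity exponents $1,4,4$. Since $2|\xi_i|^{q_i}/q_i\sim\chi^2_{2/q_i}$, we get $\hat J\sim\chi^2_3=\chi^2_\nu$, although none of the three fidelity potentials is quadratic.

### *3.1. Normal data errors and $\ell_q$ regularization*

We now estimate $\Delta$ in the setting of Section 2.2, with $R(z)=\|z\|_q^q/q$. Let $q'=q/(q-1)$ and $\kappa=\min\{2,q'\}$. For a matrix $M$ with rows $M_i$, define

$$\Theta_q(G)=\begin{cases}\displaystyle\min_{M\in\mathbb R^{p\times p}}\Big\{\|G(I-M)\|_F^2+\sum_i|M_i|^q\Big\},&1<q<2,\\[3mm] \displaystyle\min_{M\in\mathbb R^{\nu\times\nu}}\Big\{\|I-M\|_F^2+\sum_i|(G^TM)_i|^{q'}\Big\},&2<q<\infty.\end{cases}\tag{18}$$

These are deterministic convex programs. We write $\Phi$ for the standard normal distribution function.

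**Theorem 3.2** *Assume (1) and (H), with normal data errors and $\ell_q$ regularization, $1<q<\infty$, $q\ne2$. Then, with constants depending only on $q$,*

$$d_W(\hat J,\chi^2_\nu)\asymp|\Delta|\asymp\mathbb E\big[|u|^2+\|\hat z\|_q^q\big]\asymp\Theta_q(G).\tag{19}$$

*Along any sequence of such problems with fixed $q$, $m\ge n$ and $\nu\to\infty$,*

$$d_K(\hat J,\chi^2_\nu)=2\Phi\big(|\Delta|/\sqrt{8\nu}\big)-1+o(1).\tag{20}$$

*Thus $d_K(\hat J,\chi^2_\nu)\to0$ if and only if $\Theta_q(G)=o(\sqrt\nu)$. Under the weaker condition $\Theta_q(G)=o(\nu^{\kappa/2})$, we have $d_K(\hat J,\chi^2_{\nu+\Delta})\to0$.*

**Proof.** Problem (5) is itself of the form (2), with $\xi=(\epsilon,-\zeta)$, $a=(y,-\hat z)$ and $\eta=(y,-G^Ty)$. Let $Z,U,\rho$ be the sums of $Z_i,U_i,\rho_i$ over the regularization indices. Using (6) for $U$,

$$Z=\mathbb E\langle G\zeta,y\rangle,\qquad U=\mathbb E\langle G\hat z,\epsilon\rangle,\qquad \rho=\mathbb E\langle G\hat z,y\rangle=\mathbb E\|\hat z\|_q^q=\mathbb E\|G^Ty\|_{q'}^{q'}.$$

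Hence $\mathbb E|u|^2=\mathbb E\langle G(\zeta-\hat z),y-\epsilon\rangle=Z-\rho+U$. Also $\Delta=Z-U+(2/q-1)\rho$ by Lemma 3.1. Together with (16), these relations give

$$\mathbb E|u|^2+\rho=Z+U\le C|\Delta|,\qquad |\Delta|\le2(\mathbb E|u|^2+\rho).$$

With (14), this proves the first two comparisons in (19).

Let $q<2$, so that $\Delta\ge0$, and let $\sigma^2=\mathbb E\zeta_1^2$. Evaluating (5) at $z=M\zeta$ gives

$$\Delta\le\sigma^2\|G(I-M)\|_F^2+\tfrac2q\sigma^q\sum_i|M_i|^q,$$

and so $\Delta\le C\Theta_q$. Conversely take $M=\sigma^{-2}\mathbb E[\hat z\zeta^T]$. Then $G(I-M)=\sigma^{-2}\mathbb E[u\zeta^T]$, whose squared Frobenius norm is at most $\sigma^{-2}\mathbb E|u|^2$ by Bessel's inequality. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\langle v,\zeta\rangle|^{q'}\le C$ for unit vectors $v$. By Hölder's inequality, $|M_i|^q\le C\,\mathbb E|\hat z_i|^q$. Thus $\Theta_q\le C(\mathbb E|u|^2+\rho)$.

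Let $q>2$, so that $\Delta\le0$. Young's inequality gives, for every $v\in\mathbb R^\nu$,

$$\hat J\ge2\langle v,\beta\rangle-|v|^2-\tfrac2{q'}\|G^Tv\|_{q'}^{q'}.$$

Take $v=M\epsilon$ and use $2\operatorname{tr}M-\|M\|_F^2=\nu-\|I-M\|_F^2$. Since $q'<2$, we obtain $-\Delta\le2\Theta_q$. Conversely take $M=\mathbb E[y\epsilon^T]$. Then $M-I=\mathbb E[u\epsilon^T]$ and $G^TM=\mathbb E[G^Ty\,\epsilon^T]$. The inequalities of Bessel and Hölder again give $\Theta_q\le C(\mathbb E|u|^2+\rho)$. This completes (19).

For the asymptotic statements put $T=\hat J-|\epsilon|^2$. It has mean $\Delta$, and $\nabla_\epsilon T=2u$, $\nabla_\zeta T=2G^Ty$. For $q\ge1$ and $1\le\kappa\le2$, the density proportional to $e^{-|t|^q/q}$ satisfies the Poincaré inequality $\mathbb E|h-\mathbb Eh|^\kappa\le C\,\mathbb E|h'|^\kappa$ [3]. Martingale differences $X_i$ satisfy $\mathbb E|\sum X_i|^\kappa\le2\sum\mathbb E|X_i|^\kappa$ [22]. Revealing one coordinate at a time, we get for products of these densities

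$$\mathbb E|h-\mathbb Eh|^\kappa\le C\sum_i\mathbb E|\partial_ih|^\kappa.\tag{21}$$

Apply (21) with exponent $2$ to $T$ as a function of $\epsilon$, and with exponent $\kappa$ to $\mathbb E[T\mid\zeta]$. Since $m\ge n$ means $p\le\nu$, Hölder's inequality and (19) yield

$$(\mathbb E|T-\Delta|^\kappa)^{1/\kappa}\le C\big(|\Delta|^{1/2}+\nu^{1/\kappa-1/q'}|\Delta|^{1/q'}\big).\tag{22}$$

If $|\Delta|=o(\nu^{\kappa/2})$, the right side is $o(\sqrt\nu)$, both when $\kappa=2$ and when $\kappa=q'$. Since $|\epsilon|^2\sim\chi^2_\nu$, the variable $(\hat J-\nu-\Delta)/\sqrt{2\nu}$ then converges in distribution to $N(0,1)$. So does $(\chi^2_{\nu+\Delta}-\nu-\Delta)/\sqrt{2\nu}$, because $\Delta=o(\nu)$. This proves the last assertion. As $\kappa>1$, it also proves (20) when $\Delta=O(\sqrt\nu)$.

If $|\Delta|/\sqrt\nu\to\infty$, the right side of (22) is $o(|\Delta|)$. Then $(\hat J-\nu)/\Delta\to1$ in probability, and both sides of (20) tend to one. Every sequence has a subsequence of one of these two kinds, so (20) holds in general. ■

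## 4. Total Variation and Other Seminorms

The components of the discrete gradient of an image are linearly dependent, so (H) is not appropriate for total variation in two or more dimensions. However, any seminorm of $\mathbf x-\mathbf x_0$ can be written as $R(z)$ for a norm $R$ on $\mathbb R^p$, where $p$ is the codimension of its null space. For total variation on a connected grid, $p=n-1$. In this section we use the model of Section 2.2 with an arbitrary norm $R$. We let $\mathcal I=\mathbb E[\nabla R(\zeta)\nabla R(\zeta)^T]$ be the Fisher information matrix of the prior.

**Theorem 4.1** *Assume (1). Let $R$ be a norm, let the data errors be $N(0,W_{\mathbf b}^{-1})$, and let $\zeta$ be independent of them with density proportional to $e^{-R}$.*

*(i) $\Delta\ge\mathbb E|u|^2\ge\operatorname{tr}\,G(G^TG+\mathcal I)^{-1}G^T$. In particular $\hat J\sim\chi^2_\nu$ if and only if $G=0$.*

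*(ii) $\hat J$ dominates $\chi^2_\nu$ to second order: $\mathbb E\min\{\hat J,t\}\ge\mathbb E\min\{\chi^2_\nu,t\}$ for all $t>0$.*

*(iii) With $\delta(t)=(|t-\nu-2|+\sqrt{2t})/(2t)$,*

$$-\delta(t)\le\mathbb P(\hat J>t)-\mathbb P(\chi^2_\nu>t)\le\frac{5\Delta}{\sqrt\nu}+\delta(t)\qquad(t>0).$$

At the critical values for any fixed significance level, $\delta(t)=O(\nu^{-1/2})$.

**Proof.** Since $R$ is a norm, $\langle y,G\hat z\rangle=R(\hat z)$. Hence $2\phi=|y|^2+2R(\hat z)=|\beta|^2-|G\hat z|^2$, and

$$\langle\epsilon,\beta+G\zeta\rangle=2\phi-|u|^2-2\langle G\hat z,u\rangle,\qquad \langle y,\beta+G\zeta\rangle=2\phi+\langle y,u\rangle .$$

By (6), and because $\langle\hat z,v\rangle\le R(\hat z)$ for every subgradient $v$ of $R$,

$$c(\beta):=\mathbb E[\langle G\hat z,u\rangle\mid\beta]=\mathbb E[R(\hat z)-\langle\hat z,\nabla R(\zeta)\rangle\mid\beta]\ge0.$$

Apply Stein's identity $\mathbb E\langle\epsilon,v\rangle=\mathbb E\operatorname{div}_\epsilon v$ [18] to the field $v=g(\phi)(\beta+G\zeta)$, with $\zeta$ fixed. The result is

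$$S(g)=\mathbb E\big[g(\phi)(|u|^2+2c)+g'(\phi)\langle y,u\rangle\big].\tag{23}$$

(i) Taking $g=1$ gives $\Delta=\mathbb E(|u|^2+2c)\ge\mathbb E|u|^2$. The second inequality is that of van Trees [9]. Indeed, integration by parts shows that $v=\nabla R(\zeta)-G^T\epsilon$ satisfies $\mathbb E[(\zeta-\hat z)v^T]=I$, and $\mathbb E[vv^T]=\mathcal I+G^TG$. Therefore $\mathbb E[(\zeta-\hat z)(\zeta-\hat z)^T]\succeq(\mathcal I+G^TG)^{-1}$. Thus $\Delta>0$ if $G\ne0$, while $\hat J=|\epsilon|^2$ if $G=0$.

(ii) Let $g=\int_0^{t/2}g_\tau\,d\tau$. By (4), the difference of the two expectations is $S(g)$. Lemma 2.1(a) gives $g'(s)\le0$ for $s>t/2$. For $s<t/2$, parts (a) and (b) give $g'(s)=-\int_{t/2}^\infty g_\tau'(s)\,d\tau\le0$. So $g$ is positive and nonincreasing. Put

$$\tilde g(s)=\int_0^\infty g(s+v)e^{-v}\,dv\ge0,\qquad h=\tilde g-g\le0.$$

Then $\tilde g'=h$, and so $h-h'=g'$.

By duality, $y$ is the projection of $\beta$ onto the closed convex set $\{v:G^Tv\in\partial R(0)\}$. It is therefore a 1-Lipschitz function of $\beta$, and $\operatorname{div}_\epsilon u=\operatorname{div}y-\nu\le0$ almost everywhere. Stein's identity for the field $h(\phi)u$, with $\epsilon=y-u$, gives

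$$\mathbb E[g'(\phi)\langle y,u\rangle]=\mathbb E[h(\phi)(|u|^2+\operatorname{div}_\epsilon u)].$$

Substituting in (23),

$$S(g)=\mathbb E\big[\tilde g(\phi)|u|^2+2g(\phi)c+h(\phi)\operatorname{div}_\epsilon u\big]\ge0.$$

(iii) Take $g=g_{t/2}$. Lemma 2.1 gives $\phi|g'(\phi)|\le2$ and $|g'|/g\le2\delta(t)$. Since $|y|^2\le2\phi$,

$$|g'\langle y,u\rangle|\le g|u|^2+\frac{(g')^2|y|^2}{4g}\le g|u|^2+2\delta(t).$$

By (23), $-2\delta(t)\le S(g)\le2\|g\|_\infty\Delta+2\delta(t)$. The result follows from (4) and Lemma 2.1(c). ■

**Corollary 4.1** *In Theorem 4.1 let $R$ be the $\ell_1$ norm. Then $\Delta\ge\sum_i\gamma_i^2/(1+\gamma_i^2)$. Along a sequence of problems with $m\ge n$ and $\nu\to\infty$, $d_K(\hat J,\chi^2_\nu)$ tends to zero if and only if $\Delta=o(\sqrt\nu)$, and tends to one if $\Delta/\sqrt\nu\to\infty$.*

**Proof.** Here $\mathcal I=I$, which gives the first claim. Let $X=(\hat J-\nu)/\sqrt{2\nu}$. If $\Delta=o(\sqrt\nu)$, then $X$ converges in distribution to $N(0,1)$ by Theorem 4.1(iii).

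For the other claims, note that $\|G^Ty\|_\infty\le1$ and $\mathbb E|y|^2\le\mathbb E\hat J\le\mathbb E(|\epsilon|^2+2R(\zeta))=\nu+2p$. By (21) and $p\le\nu$, the variance of $X$ is bounded. If $d_K\to0$, then $X$ is tight, hence bounded in $L^2$, and so $\mathbb EX\to0$. The last claim follows from Chebyshev's inequality. ■

For total variation $\nu=m-1$. Thus, under the prior defined by the penalty, the mean of $\hat J$ exceeds the number of data, which is the count proposed in [12], as soon as the trace in Theorem 4.1(i) exceeds one.

## 5. Examples

### *5.1. Diagonal systems*

Let $G=\operatorname{diag}(\gamma_1,\dots,\gamma_\nu)$, and let $q>1$, $q\neq2$. Removing the off-diagonal entries of $M$ does not increase either term in (18). The problem therefore separates, and

$$d_W(\hat J,\chi^2_\nu)\asymp\Theta_q(G)\asymp\sum_i\min\{1,\gamma_i^\kappa\}.$$

If $G=\gamma I$ and $\gamma\to\infty$, then (5) shows, for every $q\ge1$, that $\hat J\to2R(\zeta)\sim\chi^2_{2\nu/q}$. For one-dimensional total variation denoising at small noise, the limiting number of degrees of freedom is thus twice the Tikhonov value.

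### *5.2. Low-pass filters*

Let $1<q<2$ and $G=\gamma\Pi$, where $\Pi$ is a $\nu\times\nu$ orthogonal projector of rank $k\ge1$ with constant diagonal. Each row of $\Pi$ has norm $\sqrt{k/\nu}$. We claim that

$$\Theta_q(G)\asymp\min\{\gamma^2k,\ \nu^{1-q/2}k^{q/2}\}.$$

The choices $M=0$ and $M=\Pi$ give the upper bound. For the lower bound, either $\|\Pi(I-M)\|_F^2>k/4$, or

$$k/2\le\operatorname{tr}(\Pi M)\le\sqrt{k/\nu}\;\nu^{1/q'}\Big(\sum_i|M_i|^q\Big)^{1/q}.$$

When $\gamma^2\ge\nu$, Theorem 3.2 shows that the $\chi^2_\nu$ approximation is asymptotically valid exactly when $k=o(\nu^{1-1/q})$. For a diagonal matrix with the same singular values, the condition is $k=o(\nu^{1/2})$. The generalized singular values alone therefore do not decide whether the test is valid.

## 6. Conclusions

When the errors match the functional, the $\chi^2$ theorem of Mead and Renaut is the equality case of an inequality which holds throughout the subquadratic class and is reversed throughout the superquadratic class. For normal data errors and $\ell_q$ regularization with $q>1$, $q\ne2$, the Wasserstein error of the $\chi^2_\nu$ law has been determined for all matrices satisfying (1), up to constants depending on $q$. For seminorms the minimum is larger than $\chi^2_\nu$ in the second-order sense.

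Two questions remain open here. The constant obtained in (14) is not uniform as an exponent tends to $1$ or $2$, and we do not know whether it can be made so. We have also not proved first-order stochastic dominance, which would amount to removing $\delta(t)$ from the lower bound in Theorem 4.1(iii).

## Appendix

**Proof of Lemma 2.1.** Let $f(s)=s^{\alpha-1}e^{-s}/\Gamma(\alpha)$ be the density of $\chi^2_\nu/2$, let $F$ be its distribution function, and let $\bar F=1-F$. Define

$$H_-(s)=\frac{F(s)}{sf(s)}=\int_0^1v^{\alpha-1}e^{s(1-v)}dv,\qquad H_+(s)=\frac{\bar F(s)}{sf(s)}=\int_1^\infty v^{\alpha-1}e^{s(1-v)}dv .$$

Set $g_\tau=\bar F(\tau)H_-$ on $[0,\tau]$ and $g_\tau=F(\tau)H_+$ on $[\tau,\infty)$. The two definitions agree at $\tau$. Since $(sf)'=(\alpha-s)f$,

$$sH_\pm'=\mp1+(s-\alpha)H_\pm.\tag{A.1}$$

It follows that $g_\tau$ solves the gamma Stein equation [10]

$$(s-\alpha)g_\tau(s)-sg_\tau'(s)=\mathbf 1_{\{s>\tau\}}-\bar F(\tau),\tag{A.2}$$

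which gives (4). The integral representations show that $0\le H_-'\le H_-$ and $H_+'\le0$, which gives (a). They also show that $H_\pm$ are log-convex.

For (b) we use

$$\int_0^sF=(s-\alpha)F(s)+sf(s),\qquad \int_s^\infty\bar F=(\alpha-s)\bar F(s)+sf(s).\tag{A.3}$$

These give $\int g_\tau(s)\,d\tau=H_+\int_0^sF+H_-\int_s^\infty\bar F=1$. Differentiating, and using $H_+F=H_-\bar F$, gives $\int g_\tau'(s)\,d\tau=0$. By (a), $\int|g_\tau'(s)|\,d\tau=2\int_s^\infty g_\tau'(s)\,d\tau\le2$.

For (c), note that $g_\tau\le\min\{H_-,H_+\}$. By the monotonicity of $H_\pm$, Stirling's formula and $\alpha\ge1/2$,

$$g_\tau\le\frac1{\alpha f(\alpha)}\le\sqrt{2\pi/\alpha}\;e^{1/(12\alpha)}\le\frac5{\sqrt\nu}.$$

Both expressions in (A.3) are nonnegative, so $|s-\alpha|g_\tau(s)\le1$. Then (A.2) gives $s|g_\tau'(s)|\le2$.

For (d), differentiate (A.1) to get $sH_\pm''=H_\pm+(s-\alpha-1)H_\pm'$. By log-convexity, $\omega=H_\pm'/H_\pm$ satisfies $s\omega^2\le1+(s-\alpha-1)\omega$. Hence

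$$|\omega(s)|\le|s-\alpha-1|/s+s^{-1/2}.$$

Log-convexity also shows that $|H_-'/H_-|$ is nondecreasing and $|H_+'/H_+|$ is nonincreasing. On each side of $\tau$, therefore, $|g_\tau'|/g_\tau$ is at most its one-sided value at $\tau$. This proves (d). ■
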